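# An exact linear test for global stability of a series PID control system with slope-bounded friction, delay and lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a point mass driven by a PID controller through a dead time and any finite number of first-order lags. Friction is a set-valued function of velocity whose slope is bounded below by a number $d$, which covers Coulomb, viscous and Stribeck curves. We assume either that the PID has real zeros and $d$ does not exceed the mass divided by the integral time, or that the total lag is at most one tenth of both the integral time and the mechanical time constant. We prove that the tracking of setpoints and constant-speed references is globally asymptotically stable for all such friction laws if and only if one linear loop, with viscous coefficient $d$, is stable. For a mass $m$, a total lag $T_\Sigma$ and a Stribeck curve of steepest slope $-L$, PID gains giving global stability at every speed then exist if $LT_\Sigma<m$ and do not exist if $LT_\Sigma>m$. We also show that, outside our assumptions, Coulomb friction alone can make a stable loop with one lag oscillate forever.

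## I. Introduction

Dry friction and integral action have been studied together since the early theory of steam-engine governors, whose third-order model with friction was analyzed by Andronov and Maier [1]. The question raised there is still central in motion control. A controller is tuned on a linear model, and one wants to know whether friction can turn the stable design into one that oscillates. Such oscillations are called *hunting* around a setpoint and *stick-slip* along a constant-speed reference.

For a point mass with Coulomb and viscous friction under an ideal proportional-integral-derivative (PID) controller, the answer is known. Armstrong and Amin [2] excluded stick-slip limit cycles. Bisoffi, Da Lio, Teel and Zaccarian [3] proved that the Routh condition implies global asymptotic stability of the set of equilibria, and they treated the Stribeck effect as a perturbation through an input-to-state bound. Reset controllers were later designed to remove the hunting caused by that effect [4]. Ruderman [5] examined the convergence of the same third-order loop and named higher orders as a topic for future study. For second-order plants with differentiable nonlinearities, Zhao, Zhu and Guo [6] characterize global PID regulation by a single linear test.

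An implemented loop is not of third order, because it contains a derivative filter, an amplifier and a delay. These elements limit the usable gains, and the order matters. The claim that linear stability implies stability for all monotone nonlinearities is an instance of the Kalman conjecture. The conjecture holds up to order three [7] and for classes of second-order plants with delay [8]. It fails at order four [7], [9] and at order three with delay [10]. Friction-generated limit cycles do occur in servos of higher order [11]. Frequency-domain multipliers [12]–[15] give sufficient conditions at any order, but a multiplier has to be found for each loop and need not exist.

In this work we prove that a multiplier exists on the whole linear stability region for two classes of PID loops, with dead time and any number of lags. The first class contains every PID in series form whenever the lower bound on the friction slope is nonpositive, with no bound on the lags or the gains. The second allows complex controller zeros, requires the total lag to be short, and contains the loop of [3]. In both classes a linear test is necessary and sufficient for global stability under all friction laws with a given slope bound. We are not aware of an earlier exact result of this kind for PID control with friction beyond order three. The multipliers themselves are classical [12]–[14]. The new step is their existence, which we obtain from a zero count based on Descartes' rule of signs.

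Section II presents the model and the main results. Section III shows by a counterexample that some restriction on the tuning is needed. Sections IV and V prove the existence of the multiplier and global asymptotic stability, respectively.

*Notation.* We set $\operatorname{SGN}(v):=\{\operatorname{sign}v\}$ for $v\ne0$ and $\operatorname{SGN}(0):=[-1,1]$. The imaginary unit is $j$, and $x$ always stands for $\omega^2$. A function is *Hurwitz* if it has no zero in $\operatorname{Re}s\ge0$. The *phase* of a function $D$ with $D(0)>0$ is the continuous argument of $D(j\omega)$ that vanishes at $\omega=0$.

## II. Model and main result

### A. Derivation of the model

A mass $m>0$ must follow a reference of constant speed $v_r$, where $v_r=0$ corresponds to a setpoint. Let $q$ and $v$ be the position and velocity errors, and let $e$ be the integrator state. The PID command passes through a dead time $h\ge0$ and $n\ge0$ lags $\tau_\ell>0$:

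$$
\begin{aligned}
&\dot e=q,\qquad \dot q=v,\qquad m\dot v\in w_n-F(v_r+v),\\
&w_0(t)=-(k_ie+k_pq+k_dv)(t-h),\\
&\tau_\ell\dot w_\ell=w_{\ell-1}-w_\ell,\qquad \ell=1,\dots,n.
\end{aligned}\tag{1}
$$

Throughout, $k_i,k_p>0$ and $k_d\ge0$. A PID with a filtered derivative takes this form once its terms are put over a common denominator, and the filter is then one of the lags. Define

$$
T_i:=\frac{k_p}{k_i},\qquad T_d:=\frac{k_d}{k_p},\qquad T_\Sigma:=h+\sum_\ell\tau_\ell .
$$

For $d\in\mathbb R$, let $\mathfrak F_d$ be the class of friction laws $F$ such that $v\mapsto F(v)-dv$ is maximal monotone with domain $\mathbb R$. Thus $F$ has slope at least $d$, and its upward jumps are filled in. Asymmetric friction and constant loads are allowed. For example, the Stribeck law

$$
F(v)=\big(f_c+(f_s-f_c)e^{-|v|/v_s}\big)\operatorname{SGN}(v)+\alpha_vv,\qquad f_s\ge f_c>0,
$$

belongs to $\mathfrak F_d$ with $d=\alpha_v-(f_s-f_c)/v_s$. An instantaneous drop from static to kinetic friction belongs to no $\mathfrak F_d$.

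With $z:=(e,q,v,w_1,\dots,w_n)$, we write (1) as

$$
\dot z(t)=\mathsf A_0z(t)+\mathsf A_1z(t-h)-\mathsf bf(t),\qquad f\in F(v_r+v)-dv, \tag{2}
$$

where $m\mathsf b$ is the unit vector of the coordinate $v$.

**Lemma 1.** For $F\in\mathfrak F_d$, each continuous initial function on $[-h,0]$ generates a unique solution to (2). It is defined and locally Lipschitz on $[0,\infty)$.

*Proof.* The map $z\mapsto\mathsf b(F(v_r+v)-dv)$ is maximal monotone and locally bounded. Apply the existence and uniqueness theorem for Lipschitz perturbations of such maps [16, Ch. III]. If $h>0$, apply it on successive intervals of length $h$, where the delayed term is a known input. ∎

### B. Main result

The equilibria of (1) form the compact set

$$
\mathcal A:=\{z:\ q=v=0,\ \ -k_ie\in F(v_r),\ \ w_\ell=-k_ie\ \text{for all }\ell\}.
$$

Let $|z_t|_{\mathcal A}:=\min_{\bar z\in\mathcal A}\max_{\vartheta\in[-h,0]}|z(t+\vartheta)-\bar z|$. We call $\mathcal A$ *globally asymptotically stable* (GAS) if it is Lyapunov stable for this distance and $|z_t|_{\mathcal A}\to0$ along every solution.

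Define

$$
N(s):=k_ds^2+k_ps+k_i,\qquad E(s):=e^{hs}\prod_\ell(1+\tau_\ell s),
$$

$$
\chi(s):=s^2(ms+d)+\frac{N(s)}{E(s)}. \tag{3}
$$

For $f=0$, the characteristic function of (2) is a constant multiple of $\chi(s)\prod_\ell(1+\tau_\ell s)$. That linear system is therefore asymptotically stable if and only if $\chi$ is Hurwitz, and it is then exponentially stable [17]. This is what the Nyquist criterion checks.

**Assumption 1.** At least one of the following holds:

- (i) $T_i\ge4T_d$ and $dT_i\le m$;
- (ii) $10\,T_\Sigma\le T_i$ and $10\,|d|\,T_\Sigma\le m$.

The inequality $T_i\ge4T_d$ says that $N$ has real zeros. This is so for every PID in series form, including a proportional position loop around a PI velocity loop. The second inequality in (i) is automatic when $d\le0$. Condition (ii) restricts neither $T_d$ nor the loop gain.

The next two propositions are proved in Sections IV and V.

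**Proposition 1.** Under Assumption 1, if $\chi$ is Hurwitz, there is a polynomial $M(s)=(1+T_1s)(1+T_2s)$ with $T_1\ge T_2>0$ such that

$$
W(x):=\frac{\operatorname{Im}[\chi(j\omega)M(-j\omega)]}{\omega}>0\qquad\text{for all }x\ge0, \tag{4}
$$

where $W(0)$ is defined by continuity.

**Proposition 2.** If $\chi$ is Hurwitz and (4) holds for such an $M$, then $\mathcal A$ is GAS for every $F\in\mathfrak F_d$ and every $v_r$.

**Theorem 1.** Under Assumption 1, $\mathcal A$ is GAS for every $F\in\mathfrak F_d$ and every $v_r\in\mathbb R$ if and only if $\chi$ is Hurwitz.

*Proof.* Propositions 1 and 2 give sufficiency. For necessity, take $F(v)=dv$. ∎

For $T_\Sigma=0$, condition (ii) always holds and we recover [3, Prop. 1]. Theorem 1 concerns a whole class of friction laws. Up to a boundary case, the test is also exact for each individual friction curve. Call $F$ *regular* if it is continuously differentiable off the origin with derivative bounded below, its one-sided limits at the origin are finite with $F(0^-)\le F(0^+)$, and $F(0)=[F(0^-),F(0^+)]$.

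**Corollary 1.** Let $F$ be regular, let $d:=\inf_{v\neq0}F'(v)$, and let Assumption 1 hold.

1. If $\chi$ is Hurwitz, then $\mathcal A$ is GAS for every $v_r$.
2. If $\chi$ has a zero with positive real part, then $\mathcal A$ is unstable for some $v_r\ne0$. If moreover $F(v)=f_c\operatorname{SGN}(v)+dv$, there are unbounded solutions for every $v_r$.

*Proof.* Item 1 holds because $F\in\mathfrak F_d$.

For item 2, choose $v_r\ne0$ with $F'(v_r)$ close to $d$. The linearization at the equilibrium is governed by (3) with $F'(v_r)$ in place of $d$. By Rouché's theorem it still has a zero with positive real part, so the equilibrium is unstable [17, Ch. VII].

Finally, let $\chi(s_0)=0$ with $\operatorname{Re}s_0>0$, and let $c\ne0$ be a row vector with $c(s_0I-\mathsf A_0-\mathsf A_1e^{-s_0h})=0$. The quantity

$$
\xi(t):=cz(t)+\int_{t-h}^te^{s_0(t-\vartheta-h)}c\mathsf A_1z(\vartheta)\,d\vartheta
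$$

satisfies $\dot\xi=s_0\xi-c\mathsf bf$. For Coulomb and viscous friction, $f$ is bounded independently of the solution. Hence $\xi$ diverges whenever $|\xi(0)|$ is large enough. ∎

With an ideal PID, any finite Stribeck slope can be dominated by the derivative gain. With lags there is a threshold, which Theorem 1 lets us compute. The linear part of the next argument is of a standard kind, see for instance [18].

**Corollary 2.** Let $F$ be regular with $\inf_{v\ne0}F'(v)=-L\le0$.

1. If $LT_\Sigma<m$, there are gains with $T_i\ge4T_d$ for which $\mathcal A$ is GAS for every $v_r$.
2. If $LT_\Sigma>m$, then for every choice of gains $\mathcal A$ is unstable for some $v_r$.

*Proof.* Set $d=-L$. For $\operatorname{Re}s\ge0$ we have $|1/E(s)|\le1$ and, by telescoping, $|1-1/E(s)|\le T_\Sigma|s|$.

1) The only zero of $ms-L+L/E(s)$ in $\operatorname{Re}s\ge0$ is $s=0$, where the derivative is $m-LT_\Sigma>0$. Adding a small positive multiple of $1/E$ moves this zero to the left and, by Rouché's theorem, creates no other zero in that half-plane. So $\chi_1:=ms-L+k_d/E$ is Hurwitz for $k_d$ slightly above $L$, and $\chi_1(0)>0$. The same step shows that $\chi_2:=s\chi_1+k_p/E$ is Hurwitz for small $k_p>0$, and then that $\chi=s\chi_2+k_i/E$ is Hurwitz for small $k_i>0$. Small $k_i$ also gives $T_i\ge4T_d$, and Corollary 1 applies.

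2) Suppose that $\chi$ has no zero in $\operatorname{Re}s>0$. Let $E_k$ be $E$ with $e^{hs}$ replaced by $(1+hs/k)^k$, and set $\Delta_k:=s^2(ms-L)E_k+N$. The zeros of $\Delta_k$ in $\operatorname{Re}s\ge0$ are bounded uniformly in $k$. Hence, for fixed $\epsilon>0$ and large $k$, the polynomial $\Delta_k(\epsilon+s)$ is Hurwitz. Its coefficients are then positive, so $\Delta_k'''(\epsilon)>0$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $6(m-LT_\Sigma)\ge0$, a contradiction. We conclude by item 2 of Corollary 1, whose proof does not use Assumption 1. ∎

## III. Illustration by a counterexample

Assumption 1 cannot simply be dropped. The result of [3] can fail as soon as the derivative is filtered.

**Theorem 2.** Let $h=d=v_r=0$, $n=\tau_1=1$ and $m\in(2,1+\sqrt2)$. There is a nonempty open set of gains, containing gains with $T_i=m$, for which $\chi$ is Hurwitz and yet (1) with $F=f_c\operatorname{SGN}$ has a nonconstant periodic solution for every $f_c>0$.

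*Proof.* We build a half-period from one slip phase and one stick phase. Start with the gains $k_i=\epsilon^2$, $k_p=m\epsilon^2$, $k_d=1+m\epsilon^2$, for which

$$
(1+s)\chi(s)=(s^2+\epsilon^2)(1+ms+ms^2).
$$

Fix $0<\alpha_1<\alpha_2<1$ with $\alpha_1^2<m^2-2m<\alpha_2^2$. Write $w$ for $w_1$, and use $(q,v,w,\dot w)$ as coordinates.

*Slip phase.* For $\alpha\in[\alpha_1,\alpha_2]$, start at $(-1,0,f_c,\alpha k_i)$ with friction force $f_c$. The resulting $q$, $v$ and $w-f_c$ do not depend on $f_c$. The Laplace transform of $v$ is $\epsilon^2R(s)/(s^2+\epsilon^2)$, where $R(s):=(1+\alpha s)/(1+ms+ms^2)$. Hence

$$
q(t)=-|R(j\epsilon)|\cos\big(\epsilon t+\arg R(j\epsilon)\big)+O(\epsilon^2e^{-t/2}), \tag{5}
$$

uniformly in $\alpha$, with $\arg R(j\epsilon)=O(\epsilon)$. The first three derivatives of the remainder obey the same bound.

Let $\mathsf s$ be the step response of $1/(1+ms+ms^2)$, which is positive for $t>0$. As $\epsilon\to0$, the function $v/\epsilon^2$ converges to $\int_0^t\mathsf s+\alpha\mathsf s$ in $C^2$ on bounded intervals. Also $v(0)=\dot v(0)=0$ and $\ddot v(0)=\alpha k_i/m$. So $v>0$ on any fixed interval $(0,t_*]$ for small $\epsilon$. Taking $t_*$ large, (5) shows that $v$ stays positive until a simple zero $t_1$, at which the argument of the cosine is exponentially close to $\pi$. Therefore

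$$
q(t_1)=1+\tfrac12\epsilon^2(\alpha^2-m^2+2m)+o(\epsilon^2),
$$

$$
w(t_1)=f_c-k_ic_1,\qquad\dot w(t_1)=k_ic_2,
$$

where $c_1\to m$ and $c_2\to0$ as $\epsilon\to0$.

Fix a small $\epsilon$. Then $q(t_1)-1$ has opposite signs at $\alpha_1$ and $\alpha_2$. This property, the positivity of $v$ and the estimates of $c_1,c_2$ persist for all nearby gains. For each such choice of gains, pick $\alpha$ with $q(t_1)=1$.

*Stick phase.* Hold the mass at $q=1$ and count time from $t_1$. Then $\dot w=k_i((1+c_2)e^{-t}-1)$, which reaches $-\alpha k_i$ at some time $t_2>0$. On $[0,t_2]$ the force $w$ is concave and rises by at most $k_i|c_2|$, so $w<f_c$. Its net change is

$$
k_i\big[c_2-\log(1+c_2)+\alpha+\log(1-\alpha)\big]<0.
$$

The positive number $f_c-w(t_2)$ does not depend on $f_c$, so we can choose $f_c>0$ such that $w(t_2)=-f_c$. Concavity gives $|w|\le f_c$ throughout, and the mass does stick.

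The final state $(1,0,-f_c,-\alpha k_i)$ is the negative of the initial one. By symmetry the solution is periodic, and scaling it gives a periodic solution for every other $f_c$.

Finally, the derivative of the zero $j\epsilon$ of $\chi$ with respect to $k_d$ is $\epsilon/[2j(1-m\epsilon^2+jm\epsilon)]$, which has negative real part. A slight increase of $k_d$ thus makes $\chi$ Hurwitz and leaves $T_i=m$. ∎

The controller in this example is $(k_p-k_i)+k_i/s+(k_d-k_p+k_i)s/(1+s)$, an ordinary filtered PID with positive gains. It shows that the factor $10$ in $10\,T_\Sigma\le T_i$ cannot be replaced by any number below $1+\sqrt2$.

## IV. Proof of Prop. 1: existence of a multiplier

In this section $\chi$ is Hurwitz. "Case (ii)" means that (ii) holds, and we then set

$$
T_0:=\tfrac1{10}\min\{T_i,\ m/|d|\}\ \ge T_\Sigma ,
$$

with $m/0:=\infty$. "Case (i)" means that only (i) holds, so that $T_\Sigma>0$.

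We first find a frequency $\omega_0$ at which (4) holds for every $M$. We then show that (4) cannot fail on both sides of $\omega_0$ within the decisive frequency range. A connectedness argument selects an $M$ for which it fails on neither side.

### A. Phases and a factorization

Write $M(s)=1+Ts+KTs^2$ with $0<K\le T/4$. Let $\theta,\nu,\beta$ be the phases of $E,N,M$. The phases $\nu$ and $\beta$ are increasing, with values in $(0,\pi)$ for $\omega>0$. The phases $\theta$ and $\beta$ are concave, and $\arctan(T_\Sigma\omega)\le\theta\le T_\Sigma\omega$. Define

$$
\varphi:=\nu-\theta,\qquad\kappa:=\beta-\varphi,\qquad A:=\frac{|N(j\omega)|}{\omega^2|E(j\omega)|},
$$

$$
Z=X+jY:=-\frac{\chi(j\omega)}{\omega^2}=d+jm\omega-Ae^{j\varphi}.
$$

Then $W=\omega|M|G$, where

$$
G:=X\sin\beta-Y\cos\beta=P-A\sin\kappa, \tag{6}
$$

$$
P:=d\sin\beta-m\omega\cos\beta=\frac{\omega\,p(x)}{|M|},\qquad p(x):=mKTx+dT-m.
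$$

For $D=E$ or $D=EM$, put $B_D(x):=\operatorname{Im}[N(j\omega)D(-j\omega)]/\omega$. We have $B_D(0)=k_i(T_i-D'(0))$ and

$$
\frac Y\omega=m-\frac{B_E(x)}{x|E|^2},\qquad W=xp(x)+\frac{B_{EM}(x)}{|E|^2}, \tag{7}
$$

with $|E|^2=\prod_\ell(1+\tau_\ell^2x)$.

**Lemma 2.** Let $D=E$ or $D=EM$, and let $\psi$ be its phase.

1. Suppose $D'(0)<T_i$. For each integer $k\ge0$ there is $\xi_k\in(0,\infty]$ such that $\psi-\nu<k\pi$ for $0<x<\xi_k$ and $\psi-\nu>k\pi$ for $x>\xi_k$. Moreover, for some $c\ge0$,
$$
B_D(x)=B_D(0)(1+cx)\prod_{k\ge0}(1-x/\xi_k). \tag{8}
$$
2. Suppose $D'(0)\le T_i$. Then, for all $\omega>0$,
$$
\omega\psi'+\sin\psi\cos\psi\ge\frac{2\sin^2\psi}{T_i\omega}. \tag{9}
$$

*Proof.* The case $D\equiv1$ is trivial. Otherwise write $D(s)=D_0(-s^2)+sD_1(-s^2)$. Since $|D(-s)|<|D(s)|$ for $\operatorname{Re}s>0$, the odd real meromorphic function

$$
\frac{D_0}{sD_1}=\frac{D(s)+D(-s)}{D(s)-D(-s)}
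$$

has positive real part there. By the Foster–Chebotarev expansion [19, Ch. VII], it equals $1/(D'(0)s)+c_0s+\sum_{k\ge1}c_ks/(s^2+y_k)$ with $c_0\ge0$ and $c_k>0$. The $y_k$ are the zeros of $D_1$, namely the values of $x$ at which $\psi=k\pi$. Thus

$$
\frac{\omega\cot\psi-1/D'(0)}{x}=-c_0+\sum_k\frac{c_k}{x-y_k}.
$$

The right side is nonincreasing between its poles. Differentiating the left side gives (9) with $D'(0)$ in place of $T_i$, which proves item 2.

For item 1, note that $B_D=k_pD_0-(k_i-k_dx)D_1$. Hence

$$
\frac{B_D}{k_pxD_1}=T_d-c_0+\frac{1/D'(0)-1/T_i}{x}+\sum_k\frac{c_k}{x-y_k}.
$$

All residues on the right are positive. So this function has no nonreal zero and has negative derivative on the real axis. Also, $B_D$ vanishes neither at $y_0:=0$ nor at the $y_k$. The zeros of $B_D$ are therefore real and simple, with at most one in each of the intervals into which $y_0,y_1,\dots$ divide $\mathbb R$.

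For $x>0$ we have $B_D=-|N||D|\sin(\psi-\nu)/\omega$. On the interval that begins at $y_k$, a zero therefore means $\psi-\nu=k\pi$. Since $\psi-\nu<0$ for small $\omega$, each level $k\pi$ is met at most once and is crossed upward. Finally, $B_D$ is entire of order at most $1/2$, and Hadamard's theorem gives (8). ∎

Case (ii) needs two derivative estimates, which are proved in the Appendix.

**Claim 1.** In case (ii), the following hold at every $\omega>0$.

1. If $Y=0$ and $X<0$, then $Y'>0$.
2. Let $T=T_i-T_\Sigma$ and $K=2T_0$. If $G=0$ and $Y\ge0$, then $G'>0$.

### B. A frequency at which every multiplier works

Let $\delta(\omega):=\arg(d+jm\omega)\in(0,\pi)$. In case (i), the inequality $dT_i\le m$ gives $\delta\ge\arctan(T_i\omega)$.

**Lemma 3.** We have $T_i>3T_\Sigma$. There is $\omega_0>0$ with $\varphi(\omega_0)>0$, $Y(\omega_0)=0$ and $X(\omega_0)>0$. The set $J:=\{\omega\ge\omega_0:\varphi\ge-\pi\}$ is an interval, and $Y>0$ on $J\setminus\{\omega_0\}$.

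*Proof.* Let $\Phi$ be the phase of $\chi$. Since $\chi$ is Hurwitz and asymptotic to $ms^3$ in the right half-plane, the argument principle gives $\Phi(\infty)=3\pi/2$.

The bound on $T_i$ is clear in case (ii). In case (i), $A$ is decreasing because $k_p^2\ge2k_dk_i$, so $A=|d+jm\omega|$ at exactly one frequency $\omega_c$. Factor the larger term out of

$$
\chi(j\omega)/\omega^2=Ae^{j\varphi}+|d+jm\omega|e^{j(\delta+\pi)}\ne0 .
$$

Using the limits of $\Phi$ at $0$ and $\infty$, we obtain

$$
|\Phi-\varphi|<\tfrac\pi2\ \text{ on }(0,\omega_c],\qquad|\Phi-\delta-\pi|<\tfrac\pi2\ \text{ on }[\omega_c,\infty). \tag{10}
$$

At $\omega_c$ this gives $\varphi>\delta$, and hence $\nu>\arctan(T_i\omega_c)+\arctan(T_\Sigma\omega_c)$. Taking cotangents,

$$
\frac1{T_i}-T_d\omega_c^2<\frac{1-T_iT_\Sigma\omega_c^2}{T_i+T_\Sigma}.
$$

So $T_i/4\ge T_d>T_iT_\Sigma/(T_i+T_\Sigma)$, which gives $T_i>3T_\Sigma$.

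In both cases Lemma 2 now applies to $D=E$. The set $I:=\{\omega>0:\varphi>0\}$ is an interval starting at $0$. By (8), the function $B_E/(x|E|^2)=A\sin\varphi/\omega$ is strictly decreasing on $I$, and its limits at the ends of $I$ are $+\infty$ and $0$. By (7), $Y$ has exactly one zero $\omega_0$ in $I$, where it changes from negative to positive. Lemma 2 shows that $J$ is an interval, and $Y\ge m\omega$ wherever $-\pi\le\varphi\le0$.

It remains to prove $X(\omega_0)>0$. Since $\operatorname{Im}\chi(j\omega)>0$ on $(0,\omega_0)$, the only alternative is $\Phi(\omega_0)=0$, with $\Phi<0$ on the part of $I$ beyond $\omega_0$.

In case (i), (10) then forces $\omega_0<\omega_c$. As $\omega_c\in I$, we get $\Phi(\omega_c)<0$, contradicting (10).

In case (ii), $\Phi$ must return to $0$ at a first frequency above $\omega_0$. There $Y=0$, $X<0$ and $Y'\le0$, contradicting Claim 1. ∎

Put $x_0:=\omega_0^2$. By (6), $W(x_0)>0$ for every $M$.

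### C. Counting the zeros of $W$

Let $\bar T:=T_i-T_\Sigma$. For $0<T\le\bar T$, we use the multipliers given by

$$
K=T/4\ \text{ in case (i)},\qquad K=\min\{T/4,\,2T_0\}\ \text{ in case (ii)}.
$$

We write $W_T$ for the corresponding function (4). It is jointly continuous in $(T,x)$, and

$$
W_T(0)=k_i(\bar T-T),\qquad W_T(x)=mKTx^2+O(x^{3/2})\ \text{ as }x\to\infty, \tag{11}
$$

locally uniformly in $T$. For $T<\bar T$, the numbers $\xi_k=\xi_k(T)$ now refer to $D=EM$, for which $\psi-\nu=\kappa$. In particular, $x<\xi_1$ if and only if $\kappa<\pi$. Hence $x<\xi_1$ whenever $\varphi>0$, and $x\in[x_0,\xi_1)$ implies $\omega\in J$.

**Lemma 4.** Let $0<T<\bar T$.

1. $W_T$ has at most two zeros in $(0,\xi_1)$, counted with multiplicity.
2. If $W_T>0$ on $[0,\xi_1)$, then $W_T>0$ on $[0,\infty)$.

*Proof. Item 1.* For $|x|<\xi_1$, expand

$$
\Omega(x):=\frac{\prod_\ell(1+\tau_\ell^2x)}{\prod_{k\ge1}(1-x/\xi_k)}=\sum_{i\ge0}\Omega_ix^i .
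$$

Each factor has a nonnegative log-concave coefficient sequence without internal zeros. Products preserve this property [20, Ch. 8], and the log-concavity inequalities pass to the limit. If $\xi_1<\infty$, all $\Omega_i$ are positive. Otherwise $\Omega$ is a polynomial with positive coefficients. In both cases, $\Omega_{i+1}/\Omega_i$ is nonincreasing as long as $\Omega_i>0$.

Write $p(x)=p_1x+p_0$, where $p_1>0$. By (7) and (8),

$$
\Omega W_T=xp(x)\Omega(x)+W_T(0)(1+cx)(1-x/\xi_0)=:\sum_ia_ix^i .
$$

Consider the numbers $p_1\Omega_{i-2}+p_0\Omega_{i-1}$ for $i\ge2$. A negative one never follows a positive one. This is clear if $p_0\ge0$, and follows from the monotonicity of the ratios if $p_0<0$. These numbers equal $a_i$ for $i\ge3$, and the first of them is at least $a_2$. So $(a_i)_{i\ge2}$ has the same property.

Since $a_0>0$, the whole sequence has at most two sign changes, whatever the sign of $a_1$. By Descartes' rule for power series [21, Part V, Ch. 1], the number of sign changes bounds the number of positive zeros inside the disk of convergence. This proves item 1.

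*Item 2.* We may assume $\xi_1<\infty$. Choose $\omega_*$ with $x_*:=\omega_*^2<\xi_1$ and $\kappa(\omega_*)=\pi/2$. Then $P(\omega_*)>A(\omega_*)$ by (6). Since $p$ is increasing, $P>0$ on $[\omega_*,\infty)$, so $G>0$ wherever $\pi\le\kappa\le2\pi$.

Now fix $\omega$ with $\kappa(\omega)>2\pi$. Then $\theta(\omega)>\pi$, and $\psi=\beta+\theta$ satisfies

$$
\psi(\omega)>2\pi+\nu(\omega_*)>\pi+2\nu(\omega_*)=2\psi(\omega_*).
$$

Concavity of $\psi$ gives $\omega>2\omega_*$. It suffices to show

$$
A(\omega)\le1.2\,A(\omega_*),\qquad P(\omega)\ge1.9\,P(\omega_*). \tag{12}
$$

The function $|N|^2/x^2=(k_d-k_i/x)^2+k_p^2/x$ is convex in $1/x$. So $|N(j\omega)|/x\le\max\{k_d,|N(j\omega_*)|/x_*\}$. By the Cauchy–Schwarz inequality,

$$
k_d=\Big(k_d-\frac{k_i}{x_*}\Big)+\frac{k_p}{\omega_*}\cdot\frac1{T_i\omega_*}\le\frac{|N(j\omega_*)|}{x_*}\sqrt{1+(T_i\omega_*)^{-2}} .
$$

Here $T_i\omega_*\ge\psi(\omega_*)>\pi/2$. Since $|E|$ is nondecreasing, the first bound in (12) follows.

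If $dT\le m$, then $p(x)/x$ and $x/|M|$ are nondecreasing, so $P(\omega)>2P(\omega_*)$. This covers case (i).

If $dT>m$, we are in case (ii) with $T>10T_0$. Then $K=2T_0$ and $T_2\le2K=4T_0$. Also $p(x)=mKT(x+\gamma)$ with $0<\gamma<1/(20T_0^2)$. Thus $\gamma T_2^2<1$, and

$$
\frac{P}{\sqrt{x+\gamma}}=mKT\,\frac{\omega}{\sqrt{1+T_1^2x}}\sqrt{\frac{x+\gamma}{1+T_2^2x}}
$$

is increasing. From $T_0\omega\ge\theta>\pi$ we get $\gamma<x/100$. Hence $(x_*+\gamma)/(x+\gamma)<0.26$, which gives the second bound in (12). ∎

### D. Selection of the multiplier

*Proof of Proposition 1.* Define two subsets of $(0,\bar T)$:

$$
\mathcal T_{\rm lo}:=\{T:\ W_T(x)\le0\text{ for some }x\in(0,x_0)\},
$$

$$
\mathcal T_{\rm hi}:=\{T:\ W_T(x)\le0\text{ for some }x\in(x_0,\xi_1(T))\}.
$$

*The sets are disjoint.* Both $W_T(0)$ and $W_T(x_0)$ are positive. A common element would give two zeros in $(0,x_0)$, counted with multiplicity, and a third in $(x_0,\xi_1)$. Lemma 4 excludes this.

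*The sets are closed in $(0,\bar T)$.* For $\mathcal T_{\rm lo}$ this follows from compactness of $[0,x_0]$. For $\mathcal T_{\rm hi}$, take a sequence in that set converging to $T\in(0,\bar T)$. By (11), the associated points $x$ are bounded. A limit point satisfies $W_T(x)\le0$ and $\kappa\le\pi$, so $x_0<x\le\xi_1(T)$. If $x=\xi_1(T)$, then $p(x)\le0$ by (6). Just below that point we then have $p<0$ and $\sin\kappa>0$, so $W_T<0$. In either event $T\in\mathcal T_{\rm hi}$.

*The set $\mathcal T_{\rm hi}$ is nonempty.* Fix $\omega>\omega_0$ with $\varphi(\omega)>0$. As $T\to0$ we have $\beta(\omega)\to0$, so $G(\omega)\to-Y(\omega)<0$.

*The set $\mathcal T_{\rm hi}$ is not all of $(0,\bar T)$.* In case (ii), take first $T=\bar T\ge9T_0$, so that $K=2T_0$. We have $G(\omega_0)>0$ and $Y\ge0$ on $J$. By Claim 1, $G$ has no first zero in $J$, so $G>0$ on $J$. By continuity and (11), this remains true for $T$ slightly below $\bar T$.

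In case (i), $\varphi'(0)=\bar T<T_i$, so $\varphi<\delta$ for small $\omega$. At $\omega_0$ we have $0<X=m\omega_0(\cot\delta-\cot\varphi)$, so $\varphi>\delta$ there. Hence $\varphi=\delta$ at some $\omega_a\in(0,\omega_0)$. Choose $T>0$ such that $\beta(\omega_a)=2\arctan(T\omega_a/2)$ equals this common value. Then $P$ and $\kappa$ vanish at $\omega_a$, and so does $G$.

We check that $T<\bar T$. Since $N$ has real zeros, concavity of the arctangent gives $\nu\le2\arctan(T_i\omega/2)$. Since $\bar T>2T_\Sigma$,

$$
\nu-2\arctan\frac{\bar T\omega}2\le\frac{T_\Sigma\omega}{1+\bar T^2x/4}<\frac{T_\Sigma\omega}{1+T_\Sigma^2x}\le\theta .
$$

Thus $\varphi<2\arctan(\bar T\omega/2)$ for all $\omega>0$, and $T<\bar T$. This $T$ lies in $\mathcal T_{\rm lo}$, hence not in $\mathcal T_{\rm hi}$.

Since $(0,\bar T)$ is connected, the two sets cannot cover it. For a $T$ in neither set, $W_T>0$ on $[0,\xi_1)$, and Lemma 4 gives (4). ∎

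## V. Proof of Prop. 2: global asymptotic stability

Fix $R>0$ and consider a solution with $0<r:=|z_0|_{\mathcal A}\le R$. Subtract a nearest equilibrium from $z$, and subtract its value $\bar f\in F(v_r)$ from $f$. The linear equation in (2) is unchanged. Now $f\in\partial\Psi(v)$, where $\Psi$ is convex, finite and nonnegative, with $\Psi(0)=0$. Constants $C,C_1$ below may depend on $R$ and on the system. They do not depend on the solution, since $F(v_r)$ is compact.

Introduce the auxiliary signals

$$
T_1\dot g=f-g,\qquad T_1\dot S=fv-\Psi(v)-S,\qquad y:=v+T_2\dot v,
$$

with $g(0)=S(0)=0$. The next lemma is a finite-horizon form of the multiplier inequality of [13], [14].

**Lemma 5.** For all $t\ge0$ and $\alpha\in\mathbb R$,

$$
S(t)\ge\alpha g(t)-\Psi(\alpha),\qquad\int_0^t\dot g\,y\ge S(t)-\frac{T_2}{T_1}\Psi(v(0)). \tag{13}
$$

*Proof.* Convexity gives $fv-\Psi(v)\ge f\alpha-\Psi(\alpha)$. So $U:=S-\alpha g+\Psi(\alpha)$ satisfies $T_1\dot U\ge-U$ and $U(0)\ge0$, which proves the first inequality.

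Taking $\alpha=v(t)$ gives $T_1\dot gv=fv-gv\ge T_1\dot S$, so $\int_0^t\dot gv\ge S(t)$. Since $\frac d{dt}\Psi(v)=f\dot v$ almost everywhere,

$$
T_1\int_0^t\dot g\dot v=\Psi(v(t))-g(t)v(t)+\int_0^t\dot gv-\Psi(v(0))\ge-\Psi(v(0)).
$$

Combining the two integral estimates proves the second inequality. ∎

*Proof of Proposition 2.* Let $z^0$ solve (2) with $f=0$ and the same initial function, and let $e^0$, $y^0$ be the corresponding signals. For some $\lambda>0$, we have $|z^0|+|y^0|\le Cre^{-\lambda t}$ for $t>0$. Differentiating the linear equation gives the same bound for $\dot y^0$ when $t>h$.

*Dissipation.* The transfer functions from $f$ to $e$ and $v$ are $-1/\chi$ and $-s^2/\chi$. So $y^0-y$ is the zero-state response to $\dot g$ of the stable causal system $H(s):=sM(s)/\chi(s)$. On the imaginary axis,

$$
\operatorname{Re}H=\frac{W}{|M|^2}\,|H|^2\ge\eta|H|^2
$$

for some $\eta>0$, because $W/|M|^2$ is positive on $[0,\infty)$ and tends to $m/(T_1T_2)$. Apply Parseval's identity to $\dot g$ truncated at time $t$. By causality, $\int_0^t\dot g(y^0-y)\ge\eta\int_0^t(y^0-y)^2$. Together with (13), this gives

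$$
S(t)+\eta\int_0^t(y-y^0)^2\le Cr+\int_0^t\dot g\,y^0 .
$$

On $[0,h]$, Gronwall's inequality and $fv\ge0$ give $|z|\le Cr$, and hence $|\dot g|\le C$. Beyond $h$ we integrate $\dot g\,y^0$ by parts. The result is

$$
S(t)+\eta\int_0^t(y-y^0)^2\le C_1r\Big(1+\max_{[0,t]}|g|\Big). \tag{14}
$$

*Velocity.* Use (13) with $\alpha=\pm(C_1R+1)$ in (14), and maximize over a time interval. This gives $|g|\le C$ on $[0,\infty)$. Since $S\ge0$, (14) then yields $\int_0^\infty y^2\le Cr$. Expanding $y^2$, we obtain

$$
\|v\|_{L^2}+\|\dot v\|_{L^2}+\|v\|_{L^\infty}\le C\sqrt r .
$$

In particular, $v(t)\to0$.

*Position.* The signal $e^0-e$ is the response of $(1+T_1s)/\chi(s)$ to $g$. This system has an integrable impulse response, so $|e|\le C$. Integrating $\dot e=q$ over $[t,t+\vartheta]$ gives, for every $\vartheta>0$,

$$
|q(t)|\le\frac C\vartheta+\sqrt\vartheta\,\|v\|_{L^2(t,\infty)} .
$$

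Hence $q(t)\to0$, and the choice $\vartheta=r^{-1/3}$ gives $|q|\le Cr^{1/3}$.

*Remaining states.* Call a signal *small* if it is bounded by $Cr^{1/3}$ and tends to zero. The signals $q$, $v$ and $e(t)-e(t-h)$ are small, hence so is $\tilde w_0$, where $\tilde w_\ell:=w_\ell+k_ie$. From

$$
\tau_\ell\dot{\tilde w}_\ell=\tilde w_{\ell-1}-\tilde w_\ell+\tau_\ell k_iq,
$$

every $\tilde w_\ell$ is small. Integrating $m\dot v=w_n-dv-f$ over $[t,t+1]$ now shows that $k_ie(t)+\int_t^{t+1}f$ is small.

This integral lies in $[\min\partial\Psi(-\epsilon),\max\partial\Psi(\epsilon)]$, where $\epsilon:=\sup_{[t,\infty)}|v|$. As $\epsilon\to0$, the interval shrinks to $\partial\Psi(0)=F(v_r)-\bar f$, at a rate independent of $\bar f$. Finally, the oscillation of $e$ over $[t-h,t]$ is small. We conclude that $|z_t|_{\mathcal A}\to0$ as $t\to\infty$, and that $\sup_{t\ge0}|z_t|_{\mathcal A}\to0$ uniformly over solutions as $r\to0$. Since $R$ was arbitrary, $\mathcal A$ is GAS. ∎

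## VI. Conclusions and future work

For a PID-controlled point mass with dead time and first-order lags, and under Assumption 1, one linear test decides global asymptotic stability for all friction laws with a given lower slope bound. This yields the threshold $LT_\Sigma=m$ for the removal of stick-slip and hunting at all speeds by PID tuning. Without Assumption 1, a derivative filter and Coulomb friction can be enough to produce hunting.

We have not determined the best factor in the first inequality of (ii), which lies between $1+\sqrt2$ and $10$, nor the boundary cases of Corollaries 1 and 2. Flexible modes, sampling, dynamic friction models and an instantaneous drop from static to kinetic friction lie outside the model and remain to be studied.

## Appendix: Proof of Claim 1

Put

$$
a:=\omega(\log|E|)',\qquad b:=\omega\theta',\qquad\rho:=\frac2{T_i\omega},\qquad t_0:=T_\Sigma\omega,\qquad t:=T_0\omega .
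$$

Then $t_0\le t$, $\rho t\le1/5$ and $|d|t\le m\omega/10$. Summing over the factors of $E$ gives

$$
0\le a\le t_0^2,\qquad0\le b\le\theta\le t_0,\qquad b\ge t_0-t_0^3,\qquad\theta\ge t_0-t_0^3/3. \tag{15}
$$

*An identity.* Let $V:=N/(\omega^2E)=d+jm\omega-Z$. We have $\omega(N/\omega^2)'=-(\rho+j)k_p/\omega$ and $k_p/(\omega|E|)=\operatorname{Im}(Ve^{j\theta})$. Therefore

$$
\omega Z'=jm\omega+(a+jb)V+(\rho+j)e^{-j\theta}\operatorname{Im}(Ve^{j\theta}).
$$

Let $\beta$ be any differentiable function, and put $\psi:=\beta+\theta$ and $Q:=\rho\sin\psi-\cos\psi$. At a zero of $G=-\operatorname{Im}(Ze^{-j\beta})$ we can write $Z=\zeta e^{j\beta}$ with $\zeta$ real. Substitution gives

$$
\omega G'=m\omega\,\Gamma_m+d\,\Gamma_d+\zeta\,\Gamma_\zeta, \tag{16}
$$

where

$$
\begin{aligned}
\Gamma_m&=-(1+a)\cos\beta-b\sin\beta+Q\cos\theta,\\
\Gamma_d&=a\sin\beta-b\cos\beta+Q\sin\theta,\\
\Gamma_\zeta&=\omega\psi'+\sin\psi\cos\psi-\rho\sin^2\psi .
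\end{aligned}
$$

*Item 1.* Take $\beta\equiv\pi$, so that $G=Y$ and $\zeta=-X>0$. Then

$$
\Gamma_m=1+a+\cos^2\theta-\rho\sin\theta\cos\theta\ge\tfrac45 .
$$

Also $\Gamma_d=\Gamma_\zeta=b+\sin\theta\cos\theta-\rho\sin^2\theta$, which lies in $[0,2t]$ by (9) and (15). Hence $\omega Y'\ge m\omega(\tfrac45-\tfrac15)>0$.

*Item 2.* Now let $\beta$ be the phase of $M$. Then $\zeta=Y/\sin\beta\ge0$. Since $(EM)'(0)=T_i$, (9) gives $\Gamma_\zeta\ge0$.

Put $\sigma:=T\omega\ge9t$ and $\mu:=KTx=2\sigma t\ge18t^2$. Using $M(j\omega)=1-\mu+j\sigma$ and $\rho(\sigma+t_0)=2$, we find

$$
|M|Q=(1+\mu)\cos\theta+c\sin\theta+\varepsilon,
$$

where $c:=\sigma-\rho\mu\in[0,\sigma]$ and $\varepsilon:=\rho(\sin\theta-t_0\cos\theta)$.

If $t_0\le\pi/2$, then $\arctan t_0\le\theta\le t_0$ gives $0\le\sin\theta-t_0\cos\theta\le t_0^3/3$. If $t_0>\pi/2$, then $|\sin\theta-t_0\cos\theta|\le\sqrt{1+t_0^2}\le t_0^3/2$. In both cases $|\varepsilon|\le t^2/10$.

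The first coefficient in (16) satisfies

$$
|M|\Gamma_m=\mu(1+a)-\sigma b-a-\sin^2\theta+\varepsilon\cos\theta+\big(\mu\cos^2\theta+c\sin\theta\cos\theta\big).
$$

Completing the square, the last bracket is at least $-\sigma^2t^2/(4\mu)=-\mu/16$. Hence

$$
|M|\Gamma_m\ge\mu-\frac\mu2-2.1\,t^2-\frac\mu{16}>0.32\,\mu .
$$

The second coefficient satisfies

$$
|M|\Gamma_d=\sigma a+c\sin^2\theta+\mu(b+\sin\theta\cos\theta)+(\sin\theta\cos\theta-b)+\varepsilon\sin\theta .
$$

By (15) and $\sin\theta\cos\theta\ge\theta-2\theta^3/3$, both $b$ and $\sin\theta\cos\theta$ lie in $[t_0-t_0^3,t_0]$. Thus

$$
|M||\Gamma_d|\le2\sigma t^2+2\mu t+1.1\,t^3<3.1\,\mu t .
$$

With $|d|t\le m\omega/10$, (16) gives $|M|\,\omega G'>(0.32-0.31)\,m\omega\mu>0$. ∎
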